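# The Landau rate and the cost of multiscale computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function whose spectrum lies in a few narrow bands can be represented at the Landau rate, however far apart the bands are. We determine how many evaluations of the right-hand side are needed to *compute* such a function from a differential equation. We consider deterministic black-box methods, in exact arithmetic, for $u'=Au$ at time $t$. The matrix $A$ is normal, with spectrum in a given compact subset $E$ of the closed left half-plane whose components have diameter at least $1/t$. The main result expresses the optimal cost through the Green function of $E$. For small tolerances $\delta$ it is sharp up to a factor $1+O(1/\log\delta^{-1})$ in the cost and a power of $\log\delta^{-1}$ in the tolerance, with constants independent of $E$ and $t$.

For oscillatory systems with finitely many bands, the long-time cost per unit time is at least $\pi$ times the Landau rate. Two-scale spectra attain this bound as $\epsilon\to0$. With $k$ equal bands the cost is bounded independently of their positions, but in the worst case it grows exponentially in $k$.

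## 1. Introduction

Direct simulation of a system with time scales $1$ and $\epsilon$ takes on the order of $\epsilon^{-1}$ steps, a count often justified by Shannon's sampling theorem. The heterogeneous multiscale method (HMM) [1, 7] avoids this cost by running the microscale model in short bursts. Engquist and Frederick [6] explained the resulting grids through information theory. A bandlimited function $f(t,t/\epsilon)$ occupies a few widely spaced bands, and a macro-micro grid samples it stably at the minimal rate of Landau [13].

Their theorem counts the values needed to store a solution. A numerical method must also produce those values. We ask whether the Landau rate measures this work as well and, if it does not, what takes its place.

For linear systems the answer is harmonic measure. Theorem 4.1 gives the optimal number of evaluations for any spectrum, oscillatory, dissipative or mixed, whose components have diameter at least $1/t$. Its constants do not depend on the number, shape or separation of the components. This uniformity is what multiscale problems require, since there the spectrum degenerates while the time and the tolerance stay fixed.

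For the spectra of [6], the optimal cost turns out to be proportional to the Landau rate. With more scales the two quantities separate. Consider a slow band and equally wide bands at $\epsilon^{-1},\dots,\epsilon^{-r}$. The Landau rate is $r+1$ times that of one band, while the limiting cost is $e^{(2+o(1))\sqrt r}$ times as large. For more widely separated scales the factor approaches $2^r$. Exponential growth in the number of scales, familiar from nested integrators such as [10], is thus unavoidable for black-box methods.

Section 2 defines the cost and §3 reviews the relevant approximation theory. The results are stated in §4 and proved in §5. Conclusions are in §6.

## 2. Systems from multiscale computation

Let $E\subset\{\operatorname{Re}z\le0\}$ be compact and nonempty. We consider
$$u'=Au,\qquad u(0)=u_0\in\mathbb C^D,\qquad \|u_0\|\le1,$$
where $A$ is normal with spectrum in $E$.

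**Example 2.1 (highly oscillatory systems).** Let $A=2\pi i(\epsilon^{-1}H_0+H_1)$ with $H_0,H_1$ Hermitian. Suppose that the eigenvalues of $H_0$ are integers in $[-M,M]$ and that $\|H_1\|\le N$. Then we may take $E=iS_\epsilon$, where
$$S_\epsilon=2\pi\bigcup_{|m|\le M}\big([-N,N]+m/\epsilon\big).\tag{2.1}$$
This is the spectrum studied in [6], written in angular frequency.

A *method* knows $E$, $t$ and $u_0$. It evaluates $v\mapsto Av$ at $n$ vectors, each an arbitrary function of the earlier answers, and then returns a vector. Explicit Runge–Kutta, Krylov and projective methods are of this kind, as is HMM with an explicit microsolver. Methods that are given a splitting of the force by scales, such as [14], are not.

**Definition 2.2.** The *cost* $\mathcal C(E,t,\delta)$ is the least $n$ such that, in every dimension $D$, some method computes $u(t)$ with error at most $\delta$ for all such $A$ and $u_0$.

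When $E=iS$ and $T$ is a union of bands of $S$, we write $\mathcal C_T$ for the cost of computing only the spectral component of $u(t)$ in $iT$. If $T$ is the slow band, this is the macroscale solution.

## 3. Classical approximation theory for the exponential

Let $g_E$ be the Green function of the unbounded component of $\mathbb C\setminus E$ with pole at infinity, extended by zero. Thus
$$g_E(z)=\int\log|z-\zeta|\,d\omega_E(\zeta)-\log\operatorname{cap}E,$$
where $\omega_E$ is the equilibrium measure. If no component of $E$ is a point, then $g_E$ is continuous, vanishes on $E$ and is harmonic off $E$. For a finite union $S$ of real intervals, $\omega_S(x)$ denotes the density of the equilibrium measure. The Landau rate of $S$ is $|S|/2\pi$.

We use the following classical results [9, 16, 19].

**Theorem 3.1 (Bernstein–Walsh).** *Suppose that no component of $E$ is a point. A polynomial $p$ of degree at most $n$ satisfies $|p|\le e^{ng_E}\max_E|p|$ on $\mathbb C$. If $f$ is holomorphic and bounded by $1$ on $\{g_E<s\}$ and $\theta<1$, then some such $p$ has $\max_E|f-p|\le C(E,s,\theta)e^{-\theta ns}$.*

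**Theorem 3.2 (Beurling).** *Let a continuum $K$ join $z$ to the boundary of the disc $D(z,1/2)$. If $u$ is subharmonic on this disc, $u\le B$ with $B\ge0$, and $u\le0$ on $K$, then $u\le CB\sqrt r$ on $D(z,r)$ for $r\le1/2$. The constant $C$ is absolute.*

Polynomial approximation of the exponential is well studied on intervals and convex sets [3, 12, 17]. The order of the optimal degree on an imaginary interval is given in [11]. On a real interval it was determined by Aggarwal and Alman [2], with the leading constant in most regimes. Green functions of disconnected spectra give the asymptotic convergence factors of matrix iterations [5].

For a fixed multiband set, the quantity $\pi\omega_S$ occurs in the Bernstein inequality of Baran and Totik [18], and its reciprocal occurs as a propagation speed in Krylov space [20]. The constant in Theorem 4.2(b) below is anticipated by these works.

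The constant in Theorem 3.1 depends on $E$, so that theorem does not control the cost as $\epsilon\to0$. We know of no earlier two-sided estimate that is uniform over disconnected spectra.

## 4. Main result

Let $\nu\ge0$ and $\Lambda>0$. An *escape path* is a curve that starts in $E$, ends with a horizontal ray to $+\infty$, and satisfies
$$\nu g_E(w)<\operatorname{Re}w+\Lambda$$
at each of its points. Define
$$\Phi(E,\Lambda)=\sup\{\nu\ge0:\text{ an escape path exists}\},\qquad \sup\emptyset=0.$$

**Theorem 4.1.** *There are absolute constants $C$ and $\Lambda_0$ with the following property. Let $t>0$, and let $E\subset\{\operatorname{Re}z\le0\}$ be a compact set whose components all have diameter at least $1/t$. If $\Lambda=\log(1/\delta)\ge\Lambda_0$, then*
$$\Big(1-\frac1\Lambda\Big)\Phi(tE,\Lambda-C\log\Lambda)\ \le\ \mathcal C(E,t,\delta)\ \le\ \Big(1+\frac2\Lambda\Big)\Phi(tE,\Lambda+C\log\Lambda).\tag{4.1}$$
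*If moreover $E\subset i\mathbb R$, then, with an absolute implied constant,*
$$\mathcal C(E,t,\delta)=\Big(1+O\Big(\frac{\log\Lambda}{\Lambda}\Big)\Big)\Phi(tE,\Lambda).\tag{4.2}$$

For a single imaginary interval of length $s$, the value of $\Phi$ is
$$\varphi(s,\Lambda)=\min_{h>0}\frac{h+\Lambda}{\operatorname{arsinh}(2h/s)}.\tag{4.3}$$
Indeed, if $\nu<\varphi$, the horizontal ray from the midpoint is an escape path. If $\nu>\varphi$, then $\nu g>\operatorname{Re}w+\Lambda$ on the level ellipse of $g$ whose rightmost point has the minimizing real part $h$, and this ellipse blocks every path. The same argument for $[-s,0]$ gives $\min_h(h+\Lambda)/\operatorname{arcosh}(1+2h/s)$. This is asymptotic to $\sqrt{s\Lambda}$ when $s/\Lambda\to\infty$, in agreement with [2].

**Remark.** Some condition on the components is needed, since a finite set has capacity zero but can have positive cost. For convex $E$, (4.1) also holds for the class of all matrices with numerical range in $E$, because these satisfy $\|f(A)\|\le(1+\sqrt2)\max_E|f|$ [4].

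### 4.1. Multiband spectra

The next theorem compares the cost with the Landau rate.

**Theorem 4.2.** *Let $S\subset\mathbb R$ be a union of $k$ disjoint compact intervals of positive length, the longest of length $\ell$.*

*(a) If $\ell t\ge1$ and $\Lambda=\log(1/\delta)\ge\Lambda_0$, then, wherever the intervals are placed,*
$$\mathcal C(iS,t,\delta)\le\big(1+O(\Lambda^{-1}\log\Lambda)\big)\,3^{k+1}\varphi(\ell t,\Lambda).$$

*(b) For every $0<\delta<1$ and every nonempty union $T$ of bands,*
$$\lim_{t\to\infty}\frac{\mathcal C_T(iS,t,\delta)}{t}=\tau_T:=\frac1{\pi\min_T\omega_S}.$$

*(c) $\tau_S\ge|S|/2$, which is $\pi$ times the Landau rate.*

When the scales separate, the cost can be evaluated explicitly.

**Theorem 4.3.** *Fix $t>0$, $\Lambda=\log(1/\delta)\ge\Lambda_0$ and compact intervals $I_1,\dots,I_k$ of length at least $1/t$.*

*(a) Let $S_\epsilon=\bigcup_j(I_j+\lambda_j(\epsilon))$, where $|\lambda_i-\lambda_j|=\epsilon^{-a_{ij}+o(1)}$ with $a_{ij}>0$ for $i\ne j$. Put $a_{jj}=0$. The equations*
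$$\sum_i m_i=1,\qquad \sum_i a_{ij}m_i\ \text{ is independent of } j\tag{4.4}$$
*have a unique solution, and it is positive. As $\epsilon\to0$, every limit point of $\mathcal C(iS_\epsilon,t,\delta)$ equals*
$$\big(1+O(\Lambda^{-1}\log\Lambda)\big)\max_j\frac{\varphi(|I_j|t,\Lambda)}{m_j}.$$
*For $T=I_j+\lambda_j$, the rate $\tau_T$ tends to $|I_j|/(2m_j)$.*

*(b) Let $E_\epsilon=iI_1\cup\epsilon^{-1}K$, where $K\subset\{\operatorname{Re}z<0\}$ is a finite union of nondegenerate continua. As $\epsilon\to0$, every limit point of $\mathcal C(E_\epsilon,t,\delta)/\log(1/\epsilon)$ equals*
$$\big(1+O(\Lambda^{-1}\log\Lambda)\big)\frac{\varphi(|I_1|t,\Lambda)}{g_K(0)}.$$

Part (b) shows that the logarithmic overhead of explicit stiff solvers such as [8] is necessary, and it identifies the constant.

**Example 4.4 (two scales).** For (2.1) we have $a_{ij}=1$ and $m_j=1/(2M+1)$. The rate $\tau_{S_\epsilon}$ tends to $\pi\cdot2N(2M+1)$, so these spectra attain the bound in Theorem 4.2(c) in the limit.

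**Example 4.5 (many scales).** Take equal bands at $0,\epsilon^{-\alpha_1},\dots,\epsilon^{-\alpha_r}$, numbered from $0$, with $0<\alpha_1<\dots<\alpha_r$. Put $s_j=(m_0+\dots+m_j)/m_0$. Subtracting consecutive equations in (4.4) gives
$$s_0=1,\qquad s_1=2,\qquad s_j=2s_{j-1}-\frac{\alpha_{j-1}}{\alpha_j}s_{j-2}.$$
The masses $m_j$ are nondecreasing, so the maximum in Theorem 4.3(a) is $s_r$ times the value for one band.

For $\alpha_j=j$ this is the Laguerre recurrence, and
$$s_r=L_r(-1)=\sum_{j=0}^r\binom rj\frac1{j!}=e^{(2+o(1))\sqrt r}.$$
If the ratios $\alpha_{j-1}/\alpha_j$ tend to zero, then $s_r\to2^r$. The slow band has the least mass, so the same factors apply to the rate for the macroscale solution alone.

## 5. Approximation strategy

We first reduce the problem to polynomials, using the resisting oracle argument of Nemirovsky and Yudin [15]. For $f\in C(E)$, let $e_n(f)$ be the uniform distance on $E$ from $f$ to the polynomials of degree at most $n$. If $e_n(f)>0$, the theorems of Hahn–Banach and Carathéodory give a finitely supported complex measure $\mu$ on $E$ with
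$$\|\mu\|=1,\qquad\int z^j\,d\mu=0\quad(0\le j\le n),\qquad\int f\,d\mu=e_n(f).\tag{5.1}$$

**Lemma 5.1.** *In sufficiently high dimension, the least worst-case error in computing $f(A)u_0$ with $n$ evaluations is $e_n(f)$. In every dimension it is at most $e_n(f)$.*

*Proof.* Horner's rule gives the upper bound. For the lower bound, (5.1) shows that the distance in $L^2(|\mu|)$ from $f$ to the polynomials of degree at most $n$ is at least $e_n(f)$. Let $A_0$ be the direct sum of $n+2$ or more copies of multiplication by $z$ on this space, numbered from $0$. Let $\mathbf 1_j$ be the constant function in copy $j$.

Take a unit vector $u_0$ in a space of the same dimension. We build an isometry $U$ while the method runs, starting from $Uu_0=\mathbf 1_0$. If the $j$th query $v_j$ is outside the current domain of $U$, send its normalized orthogonal component to $\mathbf 1_j$. This is possible because copy $j$ has not yet been used. Extend $U$, if necessary, by one more dimension so that its range contains $A_0Uv_j$, and answer $U^{-1}A_0Uv_j$.

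Treat the output as an unanswered query number $n+1$, and complete $U$ to a unitary. All answers are consistent with $A=U^*A_0U$. In copy $0$ the output is a polynomial of degree at most $n$, while the exact answer is $f$. ∎

Until §5.2 we rescale to $t=1$, assume the hypotheses of Theorem 4.1, and write $g=g_E$ and $e_n=e_n(e^z)$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

**Lemma 5.2.**

*(a) The ratio $g(x+iy)/x$ is nonincreasing in $x>0$. If $\operatorname{Re}w_0=H>0$, then*
$$g(z)\le4\big(1+|z-w_0|/H\big)^2g(w_0)\qquad(z\in\mathbb C).$$

*(b) If $g\le B$ on $D(w,2)$, then $|g(w)-g(w')|\le CB|w-w'|^{1/2}$ for $|w-w'|\le1$.*

*(c) Let $\mathcal N\supset E$ be compact, $\zeta\in E$ and $q>0$. Let $u$ be subharmonic off $\mathcal N$ and bounded above near infinity. If its upper boundary values on $\partial\mathcal N$ are at most $q\log(1+|w-\zeta|)$, then $u(w)\le q\log(1+|w-\zeta|)+3q$ off $\mathcal N$.*

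*Proof.* (a) Let $w^*$ be the reflection of $w$ in a line $\operatorname{Re}w=b\ge0$. To the right of this line, $g(w)-g(w^*)$ is superharmonic. It vanishes on the line and at infinity, so it is nonnegative. Hence $g(z)\le g(z')$, where $z'=\max(|\operatorname{Re}z|,H)+i\operatorname{Im}z$.

Harnack's inequality in the right half-plane gives the first assertion, and also
$$g(z')\le\frac{|z'+\bar w_0|^2}{H\operatorname{Re}z'}\,g(w_0).$$
Since $|z'+\bar w_0|\le2H+2|z-w_0|$, the second assertion follows.

(b) We may assume $s=|w-w'|\le1/8$. Let $d=\operatorname{dist}(w,E)$. If $d\le2s$, Theorem 3.2 bounds both values by $CB\sqrt s$. Otherwise $g$ is harmonic on the disc of radius $d'=\min(d,1/4)$ about $w$, and is at most $CB\sqrt{d'}$ there. The gradient estimate bounds the difference by $CBs/\sqrt{d'}\le CB\sqrt s$.

(c) The set $E\cap\overline{D(\zeta,1/2)}$ contains a continuum of diameter at least $1/2$, and hence of capacity at least $1/8$. Its Green function $g_0$ satisfies
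$$-\log\tfrac32\le g_0(w)-\log(1+|w-\zeta|)\le\log8.$$
Apply the maximum principle to $u-qg_0$. ∎

Let $H$ exceed a large absolute constant, and let $1\le L\le H$ and $\nu\ge0$. Put
$$v(w)=\nu g(w)-\operatorname{Re}w-L,\qquad\Sigma=\{-L\le\operatorname{Re}w\le H\},\qquad\Gamma=\{\operatorname{Re}w=H\}.$$
Then $v\ge-2H$ on $\Sigma$, and $v\ge0$ where $\operatorname{Re}w\le-L$. Tile $\Sigma$ by closed squares of a common side between $H^{-7}/2$ and $H^{-7}$.

If $v(w_1)<0$ at some $w_1\in\Gamma$, then $\nu g(w_1)<2H$, and Lemma 5.2(a,b) gives
$$\begin{gathered}\nu g\le CH^3\ \text{ on }D(w_1,4H^2),\\ \operatorname{osc}v\le1\ \text{ on every disc of radius }2H^{-7}\text{ centered in }D(w_1,3H^2).\end{gathered}\tag{5.2}$$

The next lemma confines the analysis to regions of size $H^2$. This is why the size of $E$ does not enter the estimates.

**Lemma 5.3.** *If $w\in\Sigma$ and $v(w)<-1$, then $w$ can be joined to $E\cup\Gamma$ by a path in*
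$$\Sigma\cap\{v<0\}\cap\{z:|\operatorname{Im}(z-w)|<H^2\}.$$

*Proof.* Let $V$ be the component of this set containing $w$, and suppose that it misses $E\cup\Gamma$. Then $V$ is open and $v$ is harmonic on $V$. Moreover $v=0$ on $\partial V$, except possibly where $|\operatorname{Im}(z-w)|=H^2$. The maximum principle gives
$$-v(z)\le2H^{-3}\big((\operatorname{Im}(z-w))^2-(\operatorname{Re}z)^2+H^2\big)\qquad(z\in V).$$
At $z=w$ the right side is at most $2/H\le1$, a contradiction. ∎

The upper bound is a localized form of the standard duality proof of Theorem 3.1.

**Lemma 5.4.** *If $\nu\le n+1$ and no path in $\Sigma\cap\{v<0\}$ joins $E$ to $\Gamma$, then $e_n\le H^Ce^{-L}$.*

*Proof.* Take $\mu$ as in (5.1) and define
$$F(w)=\int\frac{d\mu(z)}{(w-z)^2},\qquad \kappa(y)=\int\frac{d|\mu|(z)}{(1+|y-\operatorname{Im}z|)^2}.$$
Then $F(w)=O(|w|^{-n-3})$ at infinity, $\int\kappa\,dy=2$, and
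$$e_n=\frac1{2\pi i}\int_\Gamma e^wF(w)\,dw.\tag{5.3}$$
Write $d(w)=\operatorname{dist}(w,E)$ and $G(w)=\nu g(H+i\operatorname{Im}w)$.

*Step 1: a pointwise estimate.* We claim that for $w\in\Sigma$ with $H^{-8}\le d(w)\le2H^2$,
$$|F(w)|\le H^C(1+G(w))^4e^{-\nu g(w)}\kappa(\operatorname{Im}w).\tag{5.4}$$

Let $\zeta\in E$ be nearest to $w$. By Lemma 5.2(a), $\nu g(z)\le B(1+|z-\zeta|)^2$ on $\mathbb C$, with $B=CH^2(1+G(w))$. Set
$$r(w')=cB^{-2}(1+|w'-\zeta|)^{-4},\qquad\mathcal N=\{w':d(w')\le r(w')\}.$$
For small $c$, Theorem 3.2 gives $\nu g\le1$ on $\mathcal N$. If $w\in\mathcal N$, then (5.4) follows directly from $d(w)\ge H^{-8}$.

For $w'\in\partial\mathcal N$ and $z\in E$ we have
$$|w'-z|\ge\frac{r(w')}2\,(1+|w'-z|)\ge\frac{r(w')}2\cdot\frac{1+|z-\zeta|}{1+|w'-\zeta|}.$$
Therefore
$$|F(w')|e^{\nu g(w')}\le CB^4(1+|w'-\zeta|)^{10}\int\frac{d|\mu|(z)}{(1+|z-\zeta|)^2}.$$
The function $\log|F|+\nu g$ is subharmonic off $E$ and bounded above near infinity. By Lemma 5.2(c), the last inequality holds everywhere off $\mathcal N$ with a larger $C$. Take $w'=w$ and use $|w-\zeta|\le2H^2$ to obtain (5.4).

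*Step 2: the contour.* Let $O$ be the set of points that can be joined to $\Gamma$ within $\Sigma\cap\{v<0\}$. By hypothesis, $O\cap E=\emptyset$. Call a square of the tiling *free* if it contains either

- (i) a point $w_*\in O$ with $v(w_*)<-1$, or
- (ii) a point with $d>2H^2$.

In case (i), the path from $w_*$ given by Lemma 5.3 must end on $\Gamma$, so (5.2) applies. Thus $v<0$ on $D(w_*,2H^{-7})$. This disc misses the left side of $\Sigma$, and its part in $\Sigma$ lies in $O$, so it also misses $E$. Hence the square lies in $O$, and on it $d\ge H^{-8}$ and $G\le CH^3$.

In case (ii), $d>2H^2-1$ on the square, and Harnack's inequality gives $G\le C\nu g$ there. A point of the square with $v<-1$ belongs to $O$, because the path of Lemma 5.3 cannot reach $E$.

All but finitely many squares are free, and $F$ is holomorphic near each free square. By Cauchy's theorem and the decay of $F$, we may replace $\Gamma$ in (5.3) by the following edges, suitably oriented:

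1. edges on $\Gamma$ of squares that are not free;
2. edges shared by a free square and a square that is not free;
3. edges of free squares on the line $\operatorname{Re}w=-L$.

On edges of the first two kinds, $v\ge-1$. Indeed, a point there with $v<-1$ would lie in $O$, and every square containing it would be free. On these edges we also have $H^{-8}\le d\le2H^2$ and $G\le CH^3+C\nu g$. Since $\nu g\le v+2H$, (5.4) yields
$$|e^wF(w)|\le H^C(2+v)^4e^{-v}e^{-L}\kappa(\operatorname{Im}w)\le H^Ce^{-L}\kappa(\operatorname{Im}w).$$

Edges of the third kind belong to squares of type (ii), so there $|e^wF(w)|\le4e^{-L}\kappa(\operatorname{Im}w)$.

The total length of the edges per unit height is at most $H^C$, and $\kappa$ varies by at most a factor $4$ on a unit interval. Integration completes the proof. ∎

For the lower bound we use the residual $p-p'$, as in the tau method of Lanczos.

**Lemma 5.5.** *If a path in $\Sigma\cap\{v<-1\}$ joins $E$ to $\Gamma$ and $n\le\nu(H-1)/(H+L)$, then $e_n\ge H^{-C}e^{-L}$.*

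*Proof.* We first shorten the path. Each of its points is joined, in the manner of Lemma 5.3, to $E$ or to $\Gamma$. Each alternative holds on a nonempty relatively open subset of the path, so both hold at some point.

This gives a path in $\Sigma\cap\{v<0\}$ from some $z_0\in E$ to some $w_1=H+iy_1$, contained in $D(w_1,3H^2)$. The squares meeting it contain a polygonal path $\gamma$ from $z_0$ to $w_1$ of length at most $H^C$. By (5.2), $v<1$ on $\gamma$.

Let $p$ be a best approximation of degree at most $n$. Put $R=p-e^z$ and $\sigma=\max(e_n,e^{-2H})\le1$. By Theorem 3.1, $|p|\le2e^{ng}$. For $z\in E$, Lemma 5.2(a) then gives
$$\log(|R|/\sigma)\le B_z:=CH^3(1+|z-z_0|)^2\quad\text{on }D(z,1/2).$$
The left side is nonpositive on $E$. By Theorem 3.2, $|R|\le e\sigma$ on $D(z,cB_z^{-2})$, and Cauchy's estimate gives $|R'(z)|\le C\sigma B_z^2$.

The polynomial $Q=p-p'=R-R'$ has degree at most $n$. Applying Lemma 5.2(c) to $\log|Q|-ng$, less a constant, with $\mathcal N=E$, we obtain
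$$|Q(w)|\le C\sigma H^6(1+|w-z_0|)^4e^{ng(w)}\qquad(w\in\mathbb C).$$

Since $(e^{-w}p)'=-e^{-w}Q$,
$$e^{-z_0}p(z_0)=\int_\gamma e^{-w}Q(w)\,dw+\int_H^\infty e^{-x-iy_1}Q(x+iy_1)\,dx.$$
On $\gamma$ we have $ng-\operatorname{Re}w\le L+1$. On the ray, Lemma 5.2(a) and $\nu g(w_1)<H+L$ give $ng(x+iy_1)\le x-x/H$. Hence
$$|e^{-z_0}p(z_0)|\le H^C\sigma e^L.$$

On the other hand, $|e^{-z_0}p(z_0)-1|\le\sigma e^L$, because $\operatorname{Re}z_0\ge-L$. It follows that $\sigma\ge H^{-C}e^{-L}$. For large $H$ this exceeds $e^{-2H}$, so $\sigma=e_n$. ∎

### 5.1. Proof of Theorem 4.1

By Lemma 5.1, the cost is the least $n$ with $e_n\le\delta$. Take $H=\Lambda^2$, and let $C_1$ be an exponent valid in both Lemmas 5.4 and 5.5.

For the upper bound, put
$$L=\Lambda+C_1\log H,\qquad n=\lfloor(1+L/H)\Phi(E,L)\rfloor,\qquad\nu=n+1.$$
Then $\nu_0=\nu/(1+L/H)$ exceeds $\Phi(E,L)$. Suppose that a path in $\{v<0\}$ joined $E$ to a point $H+iy$. Then $\nu_0g(H+iy)<H$, and Lemma 5.2(a) gives $\nu_0g(x+iy)<x$ for all $x\ge H$. Appending this ray produces an escape path for $(\nu_0,L)$, which is impossible. Lemma 5.4 therefore gives $e_n\le\delta$. Finally, $L/H\le2/\Lambda$.

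For the lower bound, put $L=\Lambda-C_1\log H-1$ and let $0\le\nu<\Phi(E,L-1)$. An escape path for $(\nu,L-1)$, stopped when it first meets $\Gamma$, lies in $\Sigma\cap\{v<-1\}$. Since $(H-1)/(H+L)\ge1-1/\Lambda$, Lemma 5.5 gives $e_n>\delta$ for all $n\le(1-1/\Lambda)\nu$. This proves (4.1).

If $E\subset i\mathbb R$, then $g$ is symmetric about the imaginary axis. Any escape path can therefore be folded into $\{\operatorname{Re}w\ge0\}$. There, an escape path for $(\nu,\Lambda)$ is also one for $(\theta\nu,\theta\Lambda)$ when $0<\theta<1$. Hence
$$\theta\,\Phi(E,\Lambda)\le\Phi(E,\theta\Lambda)\le\Phi(E,\Lambda),\tag{5.5}$$
and (4.2) follows. ∎

### 5.2. Proof of Theorem 4.2

(a) We show that every union $S$ of $k$ intervals of length at most $\ell$ satisfies
$$g_S(x+iy)\ge3^{-k-1}\operatorname{arsinh}(2|y|/\ell)\qquad(x,y\in\mathbb R).\tag{5.6}$$

Normalize to $x=0$ and $\ell=2$. Then $S\subset[-1,1]\cup J_1\cup\dots\cup J_k$, where
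$$J_j=\{\xi\in\mathbb R:b_j\le|\xi|\le b_j+2\},\qquad1\le b_1\le\dots\le b_k.$$
We have $g_{J_j}(z)=\frac12g_{[b_j^2,(b_j+2)^2]}(z^2)$, and so $g_{J_j}(0)=\frac12\log(b_j+1)$. The function $\psi_j=g_{J_j}-g_{J_j}(0)$ is nonnegative on $i\mathbb R$ and nonpositive on $[-b_j-2,b_j+2]$. On the rest of $\mathbb R$ it is at most $\log(|\xi|/(b_j+1))$.

Consider the subharmonic function
$$u=g_{[-1,1]}+\sum_{j=1}^k2\cdot3^j\psi_j.$$
It is nonpositive on $[-1,1]$. On $J_j$ we have $g_{[-1,1]}\le\log(2b_j+4)\le3\log(b_j+1)$. Also $\psi_i\le\log(b_j+1)$ there for $i<j$, and $\psi_i\le0$ for $i>j$. Thus on $J_j$,
$$u\le\Big(3+\sum_{1\le i<j}2\cdot3^i-3^j\Big)\log(b_j+1)=0.$$
Since $u$ grows like $(3^{k+1}-2)\log|z|$, the maximum principle gives $u\le3^{k+1}g_S$. As $u(iy)\ge\operatorname{arsinh}|y|$, this proves (5.6).

Now enlarge each band to length $\ell$. Every escape path for $itS$ crosses each line $\operatorname{Re}w=h>0$, so (5.6) gives $\Phi(itS,\Lambda)\le3^{k+1}\varphi(\ell t,\Lambda)$. Apply (4.2).

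(b) By Lemma 5.1 we must approximate $1_T(\xi)e^{it\xi}$ on $S$. As a nonreal $z$ approaches an interior point $x$ of $S$, the ratio $g_S(z)/|\operatorname{Im}z|$ tends to $\pi\omega_S(x)$. At an endpoint it tends to infinity, because of the square-root singularity.

Given $\eta>0$, choose $s$ so small that the bands lie in different components of $\{g_S<s\}$, with $|\operatorname{Im}z|\le(\tau_T+\eta)s$ on the components meeting $T$. Theorem 3.1 bounds the error by $C(S,s,\theta)\exp((\tau_T+\eta)st-\theta ns)$. Letting $\eta\to0$ and $\theta\to1$ gives $\limsup\mathcal C_T/t\le\tau_T$.

Conversely, suppose that polynomials $p_t$ achieve error $\delta$ along a sequence $t\to\infty$ with $\deg p_t/t\to\beta<\tau_T$. Let $x_0$ minimize $\omega_S$ on $T$; it is an interior point. By Theorem 3.1, a subsequence of $e^{-itx_0}p_t(x_0+z/t)$ converges locally uniformly to an entire function $f$ with
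$$|f(z)|\le2e^{(\beta/\tau_T)|\operatorname{Im}z|},\qquad|f(x)e^{-ix}-1|\le\delta\quad(x\in\mathbb R).$$
By the Paley–Wiener theorem, the spectrum of $f(x)e^{-ix}$ avoids a neighborhood of $0$. Its mean value is therefore zero, which contradicts $\delta<1$.

(c) We use subordination, as in Löwner's lemma. The function
$$W(z)=\Big(\int\frac{d\omega_S(x)}{z-x}\Big)^{-1}$$
maps the upper half-plane into itself, and $W(z)=z+O(1)$ at infinity. Since the equilibrium potential is constant on $S$, the boundary values of $W$ in the interior of $S$ are $i/(\pi\omega_S(x))$. These lie on the slit $i(0,\tau_S]$.

Let $h$ be the harmonic measure of this slit in the slit half-plane, extended by $1$ on the slit. Then $h\circ W$ is nonnegative and superharmonic, with boundary value $1$ in the interior of $S$. It therefore dominates the Poisson integral of $1_S$, which at $iy$ is asymptotic to $|S|/(\pi y)$ as $y\to\infty$.

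The map $\sqrt{\zeta^2+\tau_S^2}$ opens the slit onto $[-\tau_S,\tau_S]$, so $h(W(iy))\sim2\tau_S/(\pi y)$. Hence $2\tau_S\ge|S|$. ∎

### 5.3. Proof of Theorem 4.3

(a) Let $m_j(\epsilon)$ be the equilibrium mass of the $j$th band. Sweeping $\omega_{S_\epsilon}$ onto this band gives the band's own equilibrium measure. By Harnack's inequality, a unit point mass in another band is swept to $1+o(1)$ times that measure. Consequently
$$\omega_{S_\epsilon}(\lambda_j+x)=(m_j(\epsilon)+o(1))\,\omega_{I_j}(x)\quad\text{uniformly on }I_j.\tag{5.7}$$

Within a bounded distance of $\lambda_j$, the other bands contribute $\sum_{i\ne j}m_i(\epsilon)\log|\lambda_i-\lambda_j|+o(1)$ to the potential. Since $g_{S_\epsilon}$ vanishes on the band, it follows that
$$g_{S_\epsilon}(\lambda_j+z)=m_j(\epsilon)g_{I_j}(z)+o(1)\tag{5.8}$$
locally uniformly, and that
$$\log\operatorname{cap}S_\epsilon=\sum_{i\ne j}m_i(\epsilon)\log|\lambda_i-\lambda_j|+O(1).$$
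Dividing by $\log(1/\epsilon)$ shows that every limit point of $(m_j(\epsilon))$ solves (4.4). It is positive, since (5.6) bounds the density $\omega_{S_\epsilon}$ from below.

For uniqueness, note that $a_{ij}\le\max(a_{il},a_{lj})$. Thus $a_{ij}\le r$ is an equivalence relation for each $r>0$, and its classes are singletons for small $r$. If $x$ is the difference of two solutions of (4.4), then
$$0=\sum_{i,j}a_{ij}x_ix_j=-\int_0^\infty\sum_{\text{classes }P}\Big(\sum_{i\in P}x_i\Big)^2dr,$$
so $x=0$. Hence $m_j(\epsilon)\to m_j$, and (5.7) gives the limit of $\tau_T$.

To find the cost, rescale to $t=1$ and write $\varphi_j=\varphi(|I_j|,\Lambda)$. Suppose that $\nu m_j<\varphi_j$ for some $j$. Choose $x_0>0$ with $\nu m_j\operatorname{arsinh}(2x_0/|I_j|)<x_0$. For small $\epsilon$, the horizontal ray from the midpoint of band $j$ is an escape path for $iS_\epsilon$. Up to real part $x_0$ this follows from (5.8), and beyond it from Lemma 5.2(a).

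If instead $\nu m_j>\varphi_j$ for all $j$, then by (5.8) the ellipses used in (4.3) block all paths for small $\epsilon$. Therefore
$$\Phi(iS_\epsilon,\Lambda)\to\max_j\varphi_j/m_j$$
for every $\Lambda>0$. Apply (4.2).

(b) Put $b=g_K(0)>0$, $\rho=\log(1/\epsilon)$ and $m=b/(b+\rho)$. The function
$$u(z)=m\,g_{iI_1}(z)+(1-m)\big(g_K(\epsilon z)-b\big)$$
is $O(\epsilon)$ on $iI_1$. It is $O(m)$ on $\epsilon^{-1}K$, where $g_{iI_1}=\rho+O(1)$. Here the constants may depend on $I_1$ and $K$.

The difference $g_{E_\epsilon}-u$ is harmonic off $E_\epsilon$ and bounded at infinity. The maximum principle gives
$$|g_{E_\epsilon}-u|\le O(\epsilon)+O(m/\rho)\,g_{iI_1}\quad\text{on }\mathbb C.$$
Hence $g_{E_\epsilon}/m\to g_{iI_1}$ locally uniformly.

For small $\epsilon$, no escape path starts in $t\epsilon^{-1}K$, because $\operatorname{Re}w+\Lambda<0$ there. The ray and ellipse argument of part (a) now gives $m\,\Phi(tE_\epsilon,\Lambda)\to\varphi(|I_1|t,\Lambda)$ for every $\Lambda>0$. Apply (4.1), and then (5.5) for the single band. ∎

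## 6. Conclusions

We have determined the number of evaluations needed by the best deterministic black-box method for a normal linear system, for every prescribed spectrum in the closed left half-plane whose components have diameter at least $1/t$. The cost of representing an oscillatory solution is governed by the Lebesgue measure of its spectrum. The cost of computing it over long times is governed by the smallest value of the equilibrium density.

For two-scale functions with equal bands, the two rates differ in the limit by the factor $\pi$, and no multiband spectrum has a smaller ratio. With many scales the cost remains bounded independently of $\epsilon$, but it can exceed the Landau rate by a factor exponential in the number of scales. Avoiding this factor requires more than black-box access to the force.

The lower bounds apply to every class of nonlinear systems that contains these linear ones. The upper bounds are proved only for linear systems, and they do not address rounding errors.
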